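# A (1+2/e+ε)-Approximation in Fixed-Parameter Time for the *k*-median Problem with Balanced Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the metric *k*-median problem in which every open facility must serve at least αn/k of the n clients. We give a randomized greedy algorithm that meets this constraint exactly and has approximation ratio 1+2/e+ε. Its running time is $2^{(k/\varepsilon)^{O(1)}}$ times a fixed polynomial in the input length, and it also allows arbitrary hard capacities. To our knowledge, the best earlier ratio in fixed-parameter time was 3+ε for either constraint. Without capacities, we also obtain expected ratio 1+(β−1)(1/e+ε) in polynomial time for fixed ε, where β is the ratio of the largest to the smallest facility–client distance. As bounds valid for all α, the first ratio is optimal up to ε under Gap-ETH, and the second is optimal up to ε for β≤3 unless NP⊆BPP.

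**Keywords:** *k*-median, balanced constraint, capacities, greedy algorithm, parameterized approximation.

## I. INTRODUCTION

An instance of the metric *k*-median problem consists of a facility set $F$, a set $C$ of $n$ clients, a metric $d$ on $F\cup C$ and an integer $k$. A solution opens at most $k$ facilities and assigns each client to one of them. Its cost is the sum of the assignment distances. The *balanced constraint* with parameter $0<\alpha\le1$ requires each open facility to receive at least $\alpha n/k$ clients, so a client may have to use a facility other than its nearest one. This version is also called lower-bounded *k*-median. It arises when a facility needs a minimum demand, or when clusters must be large enough to hide their members.

Without the constraint, the polynomial-time ratio fell from 20/3 [2] through $3+\varepsilon$ [3] and $2+\varepsilon$ [4] to 1.95 [5], and a recent preprint gives $1+2/e+\varepsilon$ [6]. These algorithms do not control cluster sizes. With the constraint, large constant ratios follow from algorithms for lower-bounded facility location [7, 8]; see [9].

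Smaller ratios are known in fixed-parameter time, meaning a function of $k$ and $\varepsilon$ times a fixed polynomial. Cohen-Addad, Gupta, Kumar, Lee and Li [10] obtained the tight ratio $1+2/e+\varepsilon$ for the unconstrained problem. Cohen-Addad and Li [11] obtained $3+\varepsilon$ with capacities. Goyal, Jaiswal and Kumar [12] and Bandyapadhyay, Fomin and Simonov [13] obtained $3+\varepsilon$ with lower bounds. We know of no earlier ratio below 3 for either constraint when $F$ is arbitrary.

Our starting point is the work of Wang [1] on the balanced problem. Let $\beta=d_{\max}/d_{\min}$, where the extremes are taken over facility–client pairs. From a sample of $O((k/\alpha)\ln 2k)$ clients, Wang derives the ratio 3 by an enumeration exponential in $k$. The main theorem of [1] states the ratio $3+O((\beta-1)\ln(\ln k/\alpha))$ for a greedy algorithm. Neither algorithm enforces the constraint on its output. Wang asks whether the sample size and the ratio can both be made independent of $\alpha$.

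In this paper we enforce the constraint exactly and prove two bounds.

- In fixed-parameter time, we obtain the ratio $1+2/e+\varepsilon\approx1.736+\varepsilon$, even with arbitrary capacities (Theorem 7). This is our main result, and it closes the gap between $1+2/e$ and 3. The ratio, the sample size and the time bound involve neither $\alpha$ nor $\beta$.
- In polynomial time, for fixed $\varepsilon$ and without capacities, we obtain the expected ratio $1+(\beta-1)(1/e+\varepsilon)$ (Theorem 8). This removes the dependence on $k$ and $\alpha$ from Wang's bound.

Both algorithms are slower than Wang's greedy algorithm. The first also has a worse dependence on $k$ than the $(3+\varepsilon)$-approximations.

As in [10], we first find $k$ candidate sets such that any choice of one facility per set has ratio about 3. We then recover a $1-1/e$ fraction of the possible saving. Size constraints make this step difficult, because a facility that loses clients to another needs replacements. Our greedy algorithm chooses the facilities so that their preferred clients overlap as independent random sets would, which keeps all loads nearly fixed. It needs an estimate of the optimal clustering, and we show that a bounded number of guessed corrections produces a sufficient one.

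Several ingredients come from earlier work. The candidate sets use the leaders and radii of [10], the coloring and largest-capacity choice of [11], and distance sampling as in [12]. The cells are Chen's rings [14]. Lemma 4 is a form of the fair contention resolution of Feige and Vondrák [15]. Lemma 5 is the potential argument behind weak regularity [16, 17].

## II. GENERATING CANDIDATE FACILITY SETS

Put $L=\lceil\alpha n/k\rceil$. We allow each facility an integer capacity $u(f)$, and require its load, if it is open, to lie in $[L,u(f)]$. The balanced problem is the case $u\equiv n$. Facilities with $u(f)<L$ are discarded. Distances are rational, $N$ is the input length, and we assume that a feasible solution exists.

For a given set of open facilities, the best assignment is a minimum-cost flow. By flow integrality, any feasible *fractional* assignment bounds its cost from above.

To *guess* a value means to try all possibilities and finally keep the cheapest feasible solution. We guess the number of facilities in an optimal solution and call it $k$ from now on, leaving $L$ unchanged. Let these facilities be $o_1,\dots,o_k$. Their clusters $C_i$ have sizes $n_i$ and costs $OPT_i$, with total cost $OPT$.

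If $OPT=0$, it suffices to take at each client location the co-located facilities, in order of decreasing capacity, until they can hold its clients. So assume $OPT>0$. Guess $\Lambda$ with $OPT\le\Lambda\le2\,OPT$ among the numbers $2^t d(f,j)$, $0\le t\le\lceil\log_2n\rceil$. Given $0<\varepsilon\le1$, put $\delta=1/\lceil23/\varepsilon\rceil$.

Local search gives a polynomial-time 4-approximation for unconstrained metric *k*-median [3]. Let $A$ be its output, and call the at most $k$ members of $A$ *anchors*. Let $a_j$ be an anchor nearest to client $j$, and let $r_j=d(j,a_j)$. Then $\sum_jr_j\le4\,OPT$.

**Theorem 1:** Draw a sample $S$ of $\lceil8k\delta^{-2}\ln(4k)\rceil$ clients independently, with probabilities proportional to $r_j$. (If all $r_j$ vanish, let $S=\emptyset$.) With probability at least 3/4, for every $i$ there is a point $\ell_i\in A\cup S$ with
$$d(\ell_i,o_i)\le\rho_i:=\frac{(1+\delta)OPT_i+\delta\Lambda/k}{n_i}.$$

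*Proof:* Suppose no anchor is within $\rho_i$ of $o_i$. By Markov's inequality, at least $\delta n_i/2$ clients of $C_i$ are within $(1+\delta)OPT_i/n_i$ of $o_i$. By the triangle inequality, each of them has $r_j>\delta\Lambda/(kn_i)$. Since $\sum_jr_j\le4\Lambda$, one draw hits such a client with probability at least $\delta^2/(8k)$. All draws miss with probability at most $1/(4k)$. Take a union bound over $i$. ∎

**Lemma 2:** In time $(k/\delta)^{O(k^2)}N^{O(1)}$ we can list tuples $(F_1,R_1,\dots,F_k,R_k)$ such that, with probability at least 1/2, one tuple has the following properties.

(a) The sets $F_i\subseteq F$ are disjoint, and $o_i\in F_i$.

(b) All $R_i$ are positive, and $\sum_in_iR_i\le(1+5\delta)OPT$.

(c) For all $f,f'\in F_i$ and $j\in C$,
$$|d(j,f)-d(j,f')|\le\min\{2R_i,\;2r_j+\delta R_i\}.$$

*Proof:* Try $2k^k$ independent uniform colorings of $F$ with $k$ colors. With probability at least $1-e^{-2}>3/4$, one of them gives $o_i$ color $i$ for every $i$.

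Guess the points $\ell_i$ of Theorem 1. Guess the least number $R_i\ge\rho_i$ of the form $(1+\delta)^t\delta\Lambda/(kn)$ with integer $t\ge0$. Since $\delta\Lambda/(kn)\le\rho_i\le2\Lambda$, there are $O(\delta^{-1}\log(kn/\delta))$ choices, and
$$\sum_in_iR_i\le(1+\delta)(1+3\delta)OPT\le(1+5\delta)OPT.$$

For every $i$ and every anchor $a$, guess the value at $f=o_i$ of
$$\left\lfloor\frac{d(a,f)-d(a,\ell_i)}{\delta R_i}\right\rfloor .$$
This is an integer in $[-1/\delta,1/\delta]$. Let $F_i$ consist of the facilities of color $i$ that lie within $R_i$ of $\ell_i$ and give the guessed integer for every anchor. Then (a) holds.

Two members of $F_i$ are within $2R_i$ of each other, and their distances to $a_j$ differ by at most $\delta R_i$. This gives (c). The time bound uses $(\log n)^k\le k^{O(k)}n$. ∎

Fix a tuple with these properties. For any point $p$, put $b_i(p)=\max_{f\in F_i}d(p,f)$. The function $b_i$ is 1-Lipschitz. Call $b_i(j)-d(j,f)$ the *saving* of $f\in F_i$ on client $j$. The total saving of the optimal solution is
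$$\Gamma=\sum_i\sum_{j\in C_i}b_i(j)-OPT.$$

Only a few distance scales contribute much to $\Gamma$. Let
$$J=\{j\in C:\ \delta R_i\le r_j\le R_i/\delta\text{ for some }i\}.$$
For $j\in J$, let $\bar r_j$ be $r_j$ rounded up to an integer power of 2. Divide $J$ into *cells* according to the pair $(a_j,\bar r_j)$. The number of cells is at most
$$q=k^2\big(2\lceil\log_2(1/\delta)\rceil+2\big).$$

For functions on $J$, define
$$\langle v,v'\rangle=\sum_{j\in J}\frac{\bar r_j}{8\Lambda}\,v(j)v'(j),\qquad \|v\|^2=\langle v,v\rangle .$$
The weights in this sum are constant on each cell and total at most 1. Products of functions are taken pointwise. For $j\in J$ and $f\in F_i$, put
$$h_i(j)=\frac{b_i(j)-b_i(a_j)}{\bar r_j}\in[-1,1],\qquad g_i^f(j)=\min\Big\{1,\frac{b_i(j)-d(j,f)}{2\bar r_j}\Big\}\in[0,1].$$
These definitions give
$$d(j,f)\le b_i(a_j)+\bar r_j\big(h_i(j)-2g_i^f(j)\big).\tag{1}$$

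Finally, let $x_i^*$ be the indicator of $C_i\cap J$, and put $y_i^*=x_i^*g_i^{o_i}$ and $\gamma_i=\langle y_i^*,1\rangle\in[0,1]$. The algorithm does not know these three objects.

**Lemma 3:** $\Gamma\le2(1+5\delta)OPT$, and $16\Lambda\sum_i\gamma_i\ge\Gamma-14\delta\,OPT$.

*Proof:* The saving of $o_i$ on any client is at most $2R_i$, so the first bound follows from Lemma 2(b).

The number $16\Lambda\gamma_i$ is the sum of the savings of $o_i$ on $C_i\cap J$, each truncated at $2\bar r_j$. We use Lemma 2(c) to bound the part omitted for a client $j\in C_i$.

- If $j\in J$, truncation loses at most $\delta R_i$.
- If $j\notin J$ and $r_j<\delta R_i$, the whole saving is at most $3\delta R_i$.
- If $j\notin J$ and $r_j>R_i/\delta$, the whole saving is at most $2\delta r_j$.

The total loss is at most $3\delta\sum_in_iR_i+2\delta\sum_jr_j\le14\delta\,OPT$. ∎

## III. GREEDY ALGORITHM FOR THE BALANCED *k*-MEDIAN PROBLEM

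### A. Algorithm

Fix a rational $c$ with $1-1/e-\delta\le c\le1-1/e$, and put $\eta=\delta/(320k^2q)$.

We first need a rule for sharing one client among the $k$ facilities. Facility $i$ makes a request $z_i\in[0,1]$ and wins the amount $z_iW_i(z)$. After the unclaimed remainder is handed out, it holds the amount $Z_i(z)$.

**Lemma 4:** For every probability vector $x\in\mathbb Q^k$ there are multilinear polynomials $W_i,Z_i:[0,1]^k\to[0,1]$, $1\le i\le k$, such that $W_i$ does not depend on $z_i$, and
$$Z_i(z)\ge z_iW_i(z),\qquad\sum_iZ_i(z)=1,\qquad W_i(x)=c,\qquad Z_i(x)=x_i .$$
They can be computed from one maximum flow in a network of size $2^{O(k)}$.

*Proof:* Write $T\sim z$ for a random subset of $\{1,\dots,k\}$ that contains each $i$ independently with probability $z_i$. For every index set $I$, with $x(I)=\sum_{i\in I}x_i\le1$,
$$\Pr_{T\sim x}[T\cap I\ne\emptyset]\ge1-e^{-x(I)}\ge c\,x(I).$$
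By the max-flow min-cut theorem, each set $T$ can distribute at most its probability among its own elements so that each $i$ receives exactly $cx_i$. Hence there are numbers $p_i(T)\ge0$, zero for $i\notin T$, with
$$\sum_ip_i(T)\le1,\qquad \mathbb E_{T\sim x}\,p_i(T)=cx_i.$$
On sets of probability zero let all $p_i$ vanish, with one exception: if $T$ contains exactly one index $i$ with $x_i=0$, put $p_i(T)=c$.

Define
$$W_i(z)=\mathbb E_{T\sim z}\,p_i(T\cup\{i\}),\qquad Z_i(z)=z_iW_i(z)+x_i\Big(1-\sum_lz_lW_l(z)\Big).$$
We have $z_iW_i(z)=\mathbb E_{T\sim z}\,p_i(T)$. So the last bracket is nonnegative, and $W_i(x)=c$ when $x_i>0$. When $x_i=0$, the exception gives $W_i(x)=c$. The claims about $Z_i$ follow by substitution. ∎

An *estimate* $(x,y)$ consists of functions $x_i,y_i:J\to[0,1]$, $1\le i\le k$, with $\sum_ix_i(j)=1$ for every $j$. It stands in for $(x^*,y^*)$. Given functions $z_1,\dots,z_k:J\to[0,1]$, we evaluate at each client $j$ the polynomials of Lemma 4 for the vector $x(j)$ at the point $z(j)$. This defines functions $W_l(z)$ and $Z_l(z)$ on $J$.

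A greedy pass starts with $z=x$. Its $i$-th step chooses $f_i\in F_i$ and replaces $z_i$. The step must nearly preserve the following *statistics*:
$$\begin{aligned}
&\langle1_Q,Z_l(z)\rangle\ \text{ and }\ \langle h_l,Z_l(z)\rangle&&\text{for every }l\text{ and every cell }Q,\\
&\langle g_l^{f_l},z_lW_l(z)\rangle&&\text{for }l<i,\\
&\langle y_l,W_l(z)\rangle&&\text{for }l>i.
\end{aligned}$$
The first line measures the loads and the cost before savings. The second measures the savings already obtained, and the third forecasts the savings still to come.

Each statistic is affine in $z_i$ when the other functions are fixed. Changing $z_i$ from $x_i$ to $G$ therefore changes it by $\langle v,G-x_i\rangle$, for a computable *slope* $v$. All polynomials involved take values in $[0,1]$, and the functions multiplying them take values in $[-1,1]$. Hence $|v(j)|\le1$ for all $j$. Let $V_i$ be the set of slopes at the start of step $i$.

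The pass also records *tests*, which are pairs $(x_l,v)$ or $(y_l,v)$ with $v:J\to[-1,1]$. Such a test is *violated* if $|\langle v,x_l-x_l^*\rangle|>\eta$, or respectively if $|\langle v,y_l-y_l^*\rangle|>\eta$. The algorithm cannot evaluate tests. It only branches on them.

**Procedure Greedy**

Input: an estimate $(x,y)$ and targets $t_1,\dots,t_k$.

Output: a list of tests and, possibly, $k$ facilities.

(1) Set $z=x$. Record $(x_l,1_Q)$, $(x_l,h_l)$ and $(y_l,1)$ for all $l$ and $Q$.

(2) For $i=1,\dots,k$, perform (3)–(5).

(3) Record $(y_i,W_i(z))$, and record $(x_i,v)$ for every $v\in V_i$.

(4) For each $f\in F_i$, solve the linear program
$$\max\Big\{\langle g_i^f,\,G\,W_i(z)\rangle:\ G\in[0,1]^J,\ \ |\langle v,G-x_i\rangle|\le\eta\text{ for all }v\in V_i\Big\}.$$
Call $f$ *good* if the value is at least $ct_i-2k\eta$. If no facility is good, stop.

(5) Let $f_i$ be a good facility of largest capacity. Replace $z_i$ by an optimal $G$ for $f_i$, with each entry rounded down to a multiple of $\eta$.

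(6) Report $\{f_1,\dots,f_k\}$.

**Main algorithm**

Input: $F$, $C$, $d$, $k$, $\alpha$, $u$, $\varepsilon$.

Output: open facilities and an assignment.

(1) Make the guesses of Section II, including a tuple from Lemma 2.

(2) For each $i$, guess $t_i$, the number $\gamma_i$ rounded down to a multiple of $\eta$.

(3) Explore a tree of estimates to depth $2/\eta^2$, starting from $x_i\equiv1/k$ and $y_i\equiv0$. Run Greedy at every node.

(4) A node has two children for each recorded test, one for each sign. To form a child, add $\pm\eta v$ to the function named in the test. Then, at every client $j$, project $x(j)$ onto the probability simplex and $y(j)$ onto $[0,1]^k$, in the Euclidean norm.

(5) Compute the best feasible assignment, if any, for every reported set. Return the cheapest solution.

### B. Complexity Analysis

We bound the ratio first and the running time afterwards. Throughout, we consider the correct guesses.

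**Lemma 5:** At some node of the tree, no recorded test is violated.

*Proof:* Consider
$$D=\sum_i\big(\|x_i-x_i^*\|^2+\|y_i-y_i^*\|^2\big).$$
Every client lies in exactly one optimal cluster, so $D\le2$ at the root.

Suppose a test with function $v$ is violated at a node. Since $\|v\|\le1$, adding $\eta v$ with the appropriate sign lowers $D$ by more than $2\eta^2-\eta^2=\eta^2$. The projections do not increase $D$, because they are onto convex sets containing $x^*(j)$ and $y^*(j)$. So some child has a value of $D$ smaller by more than $\eta^2$. As $D\ge0$, we can pass to such a child fewer than $2/\eta^2$ times. ∎

**Lemma 6:** If no test recorded by Greedy is violated, then Greedy reports facilities with $u(f_l)\ge u(o_l)$ for all $l$. Moreover, the final $z$ satisfies, for all $l$ and $Q$,
$$|\langle1_Q,Z_l(z)-x_l^*\rangle|\le3k\eta,\qquad|\langle h_l,Z_l(z)-x_l^*\rangle|\le3k\eta,\tag{2}$$
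$$\langle g_l^{f_l},Z_l(z)\rangle\ge c\gamma_l-4k\eta.\tag{3}$$

*Proof:* A completed step changes each of its statistics by at most $2\eta$. The constraints of the linear program allow a change of $\eta$, and rounding adds at most $\eta$.

Suppose the pass reaches step $i$. The tests $(x_i,v)$, $v\in V_i$, are not violated, so $G=x_i^*$ is feasible. For $f=o_i$ its objective value is $\langle y_i^*,W_i(z)\rangle$. The forecast $\langle y_i,W_i(z)\rangle$ began at $c\langle y_i,1\rangle$ by Lemma 4, and it was a statistic of each earlier step. Using the tests $(y_i,W_i(z))$ and $(y_i,1)$, we get
$$\langle y_i^*,W_i(z)\rangle\ \ge\ \langle y_i,W_i(z)\rangle-\eta\ \ge\ c\langle y_i,1\rangle-(2i-1)\eta\ \ge\ c\gamma_i-2i\eta .$$
Thus $o_i$ is good. The step is completed, and $u(f_i)\ge u(o_i)$.

Since $f_i$ is good and $W_i$ does not depend on $z_i$, after rounding we have
$$\langle g_i^{f_i},z_iW_i(z)\rangle\ge ct_i-(2k+1)\eta\ge c\gamma_i-(2k+2)\eta .$$
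This is a statistic of every later step, so it falls by at most $2(k-1)\eta$ more. Now $Z_i(z)\ge z_iW_i(z)$ gives (3).

Initially $Z_l(z)=x_l$. For $v=1_Q$ or $v=h_l$, the test $(x_l,v)$ shows that $\langle v,Z_l(z)\rangle$ starts within $\eta$ of $\langle v,x_l^*\rangle$. It then moves by at most $2k\eta$, which gives (2). ∎

**Theorem 7:** Consider a feasible instance of metric *k*-median with the balanced constraint and arbitrary capacities, and let $0<\varepsilon\le1$. The algorithm runs in time $2^{(k/\varepsilon)^{O(1)}}N^{O(1)}$. With probability at least 1/2, it returns a solution that satisfies all constraints exactly and costs at most $(1+2/e+\varepsilon)OPT$.

*Proof:* Assume the event of Lemma 2 and take the node given by Lemma 5. Write $Z_l$ for the final $Z_l(z)$, and $g_l$ for $g_l^{f_l}$. We construct a fractional assignment $X$ to $f_1,\dots,f_k$.

*Feasibility.* On a cell $Q$, the functions $Z_l$ assign a total amount $|Q|=\sum_l|C_l\cap Q|$. From each index $l$ that receives more than $|C_l\cap Q|$, remove the excess. Give the freed fractions of clients to the indices that receive too little. Doing this in every cell yields $X$ with
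$$\sum_{j\in Q}X_l(j)=|C_l\cap Q|\qquad\text{for all }l,Q.\tag{4}$$
On each cell, $X_l-Z_l$ has one sign and the weights are constant. So (2) gives
$$\sum_l\langle1,|X_l-Z_l|\rangle=\sum_{l,Q}|\langle1_Q,x_l^*-Z_l\rangle|\le3k^2q\eta.\tag{5}$$

Assign every client of $C_l\setminus J$ wholly to $f_l$. Then $f_l$ has load exactly $n_l$, and $L\le n_l\le u(o_l)\le u(f_l)$. The facilities $f_l$ are distinct because the sets $F_l$ are disjoint. Hence $X$ is feasible.

*Ratio.* Bound the distances by (1) on $J$, and by $b_l(j)$ outside $J$. The term $b_l(a_j)$ is constant on each cell, so by (4) it has the same total under $X$ as under the optimal assignment. Comparing with $OPT+\Gamma=\sum_l\sum_{j\in C_l}b_l(j)$, we obtain
$$\mathrm{cost}(X)\le OPT+\Gamma+8\Lambda\sum_l\Big(\langle h_l,X_l-x_l^*\rangle-2\langle g_l,X_l\rangle\Big).$$
By (5) and $|h_l-2g_l|\le3$, replacing $X$ by $Z$ changes the last sum by at most $9k^2q\eta$. By (2) and (3), that sum is therefore at most
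$$9k^2q\eta+3k^2\eta+8k^2\eta-2c\sum_l\gamma_l\ \le\ 20k^2q\eta-2c\sum_l\gamma_l .$$
Since $160\Lambda k^2q\eta=\delta\Lambda/2\le\delta\,OPT$, Lemma 3 gives
$$\begin{aligned}
\mathrm{cost}(X)&\le OPT+(1-c)\Gamma+15\delta\,OPT\\
&\le\big(1+2(1/e+\delta)(1+5\delta)+15\delta\big)OPT\\
&\le(1+2/e+23\delta)OPT\ \le\ (1+2/e+\varepsilon)OPT .
\end{aligned}$$
The integral assignment computed for $\{f_1,\dots,f_k\}$ costs no more.

*Running time.* Both $q$ and $1/\eta$ are polynomial in $k/\varepsilon$. For each tuple there are $(1/\eta+1)^k$ target vectors. A pass records $O(k^2q)$ tests, so each tree has $(k^2q)^{O(1/\eta^2)}$ nodes. A pass solves at most $n$ flow problems of size $2^{O(k)}$ and at most $|F|$ linear programs.

It remains to bound the bit lengths. The solutions of the linear programs are rounded to multiples of $\eta$. Hence the numbers stored for a client are computed only from its own earlier numbers, input distances and such multiples. From one level of the tree to the next, their length grows by at most a factor $2^{O(k)}$ and an additive polynomial in $N$ and $k/\varepsilon$. All lengths, and hence the total time, are bounded by $2^{(k/\varepsilon)^{O(1)}}N^{O(1)}$. ∎

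Taking the best of $t$ independent runs lowers the failure probability to $2^{-t}$.

## IV. POLYNOMIAL TIME AND LOWER BOUNDS

If the ratio may depend on $\beta$, as in [1], approximate cluster sizes suffice and polynomial time is possible. Without the constraint, the next bound follows from the greedy algorithm of Cornuéjols, Fisher and Nemhauser [18]. To handle the constraint, we enumerate sizes in the manner of Chekuri and Khanna [19] and use two published facts.

- The maximum weight of a bipartite matching is a monotone submodular function of the set of available vertices on one side [20].
- A nonnegative monotone submodular function can be maximized over a matroid, in randomized polynomial time, to within an expected factor $1-1/e$ [21].

**Theorem 8:** Suppose $d_{\min}>0$ and there are no capacities. For every fixed $0<\varepsilon\le1$, a randomized polynomial-time algorithm returns a solution that satisfies the balanced constraint and has expected cost at most $\big(1+(\beta-1)(1/e+\varepsilon)\big)OPT$.

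*Proof:* Scale the distances so that $d_{\min}=1$. Then $n\le OPT$.

Round each $n_i$ down to a number $\lceil L(1+\delta)^t\rceil$ with integer $t\ge0$. This loses a factor of at most $1+\delta$ and leaves $K=O(\delta^{-1}\log 2n)$ possible sizes. Let $m_s$ clusters have rounded size $s$, and guess the integers $e_s=\lfloor m_ssK/(\delta n)\rfloor$. They sum to at most $K/\delta$, so there are at most $2^{K+K/\delta}$ possibilities. This is polynomial for fixed $\varepsilon$.

For each $s$, create $\lceil e_s\delta n/(Ks)\rceil$ *slots* of size $s$. Their number is at most $m_s$, and their total size is at least $m_ss-\delta n/K$. So there are at most $k$ slots, and their total size lies between $(1-2\delta)n$ and $n$. Discard guesses for which this fails.

For a set $Y$ of (slot, facility) pairs, let $\mathrm{val}(Y)$ be the maximum weight of a matching in which each client is used at most once and each pair takes at most its slot size in clients. Matching $j$ to a pair with facility $f$ has weight $\beta-d(j,f)\in[0,\beta-1]$. The function $\mathrm{val}$ is monotone and submodular by [20].

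Allowing at most one pair per slot is a matroid constraint. Giving each slot the facility of its own optimal cluster attains a value of at least $\beta n-OPT-2\delta(\beta-1)n$. By [21], we find an independent set $Y$ whose expected value is at least $1-1/e$ times this.

Give each unused slot an arbitrary facility. Fill every slot to its size with unmatched clients, and put the remaining clients in any slot. Merge slots that have the same facility. At most $k$ facilities are now open, and each has at least $L$ clients. The cost is at most $\beta n-\mathrm{val}(Y)$, whose expectation is at most
$$OPT+\frac{\beta n-OPT}{e}+2\delta(\beta-1)n\le\big(1+(\beta-1)(1/e+2\delta)\big)OPT.\qquad∎$$

Known hardness results show that neither constant can be improved for all $\alpha$. Indeed, $\alpha=k/n$ gives $L=1$, which is ordinary *k*-median.

Under Gap-ETH, taken in its randomized form for randomized algorithms, ordinary metric *k*-median has no $(1+2/e-\varepsilon)$-approximation in fixed-parameter time [10]. This matches Theorem 7.

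For Theorem 8 we recall the standard reduction from maximum coverage; see also [22]. It is NP-hard to distinguish set systems in which $k$ sets cover all $n$ elements from those in which any $k$ sets cover at most $(1-1/e+\varepsilon)n$ elements [23]. Make the sets facilities and the elements clients. Put a set at distance 1 from its own elements and at distance $\beta$ from the others, and put distinct points on the same side at distance 2. This is a metric for $1<\beta\le3$. The optimum is $n$ in the first case and at least $\big(1+(\beta-1)(1/e-\varepsilon)\big)n$ in the second.

## V. CONCLUSION

In fixed-parameter time, metric *k*-median with the balanced constraint and hard capacities can be approximated within $1+2/e+\varepsilon$. Under Gap-ETH, this is the same threshold as for the unconstrained problem. The algorithm is of theoretical interest, since its dependence on $k$ is too large for practical use.

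Two questions remain. Can that dependence be reduced to $2^{O(k\log k)}$ for fixed $\varepsilon$? Can the same ratio be reached for the balanced problem in polynomial time? Theorem 8 answers the second question only when $\beta\le3$.
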